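\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wid}{wd}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Ball}{{\mathbb B}}
\newcommand{\calE}{{\cal E}}
\newcommand{\calA}{{\cal A}}
\newcommand{\calR}{{\cal R}}
\newcommand{\Sb}{{\bf S}}
\newcommand{\Mb}{{\bf M}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\trans}{^{\scriptscriptstyle\top}}
\newcommand{\wh}{\hat w}
\newcommand{\Wh}{\hat W}

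\title{What does a representer theorem cost?\\ One matrix regularizer versus all semidefinite regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The representer theorem forces a regularizer to be rotation invariant. For a single task, this can raise the sample size from logarithmic to linear in the dimension. We show that with many tasks most of this cost disappears. We define matrix norms $\Omega_1,\Omega_2,\dots$, beginning with the trace norm, which satisfy the matrix representer theorem and lead to semidefinite programs in the Gram matrix of the data. For Gaussian inputs, we compare them with an {\em arbitrary} convex regularization method, vector or matrix, that has a semidefinite formulation of size $N$. That method may be tailored to the tasks and is not known to us. Our risk with $m$ examples per task exceeds its actual risk with $m_0$ examples by $O(\sqrt{(m_0+\log m)/m})$, once the number of tasks is quasi-polynomial. With polynomially many tasks the bound loses an arbitrarily small power of $N$. In the statistical query model, this rate is optimal up to logarithmic factors. We also give a dimension-free bound for general bounded inputs in a Hilbert space.
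\end{abstract}

\section{Introduction}

Kernel methods are possible because of the {\em representer theorem}, which places a solution of a regularization problem in the span of the inputs \cite{KW,SHS}. Argyriou, Micchelli and Pontil \cite{AMP} determined the differentiable regularizers with this property, and called them {\em admissible}. For one task, they are the nondecreasing functions of the Hilbert space norm. For $n$ tasks, whose vectors are the columns of a matrix $W$, one asks for a solution of the form
\begin{equation}
\wh_t=\sum_{s=1}^n\sum_{i=1}^m c^{(t)}_{si}x_{si},\qquad t=1,\dots,n,
\label{eq:rep}
\end{equation}
where $x_{s1},\dots,x_{sm}$ are the inputs of task $s$. In dimension at least $2n$, the admissible regularizers are then the matrix nondecreasing functions of $W\trans W$. Later work removed differentiability and widened the setting \cite{AD,DS,Schlegel,Yu}.

These results say which regularizers can be kernelized. They do not say how much is lost by using only those. In the vector case the loss is severe \cite{Ng,WV}. The span of $m$ Gaussian inputs in $\R^d$ lies at expected distance at least $1-m/d$ from a given unit vector, while the $\ell_1$ norm recovers a coordinate vector from $O(\log d)$ examples. The same obstacle separates kernel methods from the group Lasso, total variation and most other structured regularizers \cite{CRPW}. In the matrix case, \eqref{eq:rep} is a weaker restriction, but an admissible regularizer still cannot refer to any coordinate system. We shall prove that a single admissible matrix regularizer nevertheless competes with {\em every regularizer that can be expressed by a small semidefinite program}.

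\bigskip
Our first goal is to construct this regularizer. Let $g$ be a standard Gaussian vector and put
\begin{equation}
\Omega_k(W)=\inf\Big\{\E P(g)+\frac1n\sum_{t=1}^n c_t \;:\; P+c_t-\lb w_t,\cdot\rb \text{ is a sum of squares for all } t\Big\},
\label{eq:def}
\end{equation}
where $P$ ranges over the even polynomials of degree at most $2k$ and $c_t\in\R$. Each $\Omega_k$ is an admissible norm, and $\Omega_1$ is a multiple of the trace norm. With enough tasks, all these norms have essentially the same bound on their Gaussian complexity (Section~\ref{sec:hier}). Yet they become small on structured matrices as $k$ grows. If the columns of $W$ lie in {\em any} set $T$ with a semidefinite representation of size $N$, we show in Section~\ref{sec:structure} that
\[
\Omega_k(W)\le\lambda_k(N)\,\Big(\E\sup_{v\in T}\lb v,g\rb^2\Big)^{1/2}.
\]
Here $\lambda_k(N)=O(N^{6/k}\sqrt{\log N})$, and $\lambda_k(N)$ is close to one when $k$ is polylogarithmic in $N$.

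\bigskip
Our second goal is to compare {\em actual risks}, and not only upper bounds on them. Let tasks be drawn from an arbitrary distribution, with Gaussian inputs and no model for the outputs. Let $\calA$ be a vector or matrix regularization method of semidefinite size $N$ which receives $m_0$ examples per task, and let $\calR(\calA)$ be its expected absolute prediction error. Our main result, Theorem~\ref{thm:main}, states that regularization with $\Omega_k$, on $n$ tasks with $m$ examples each, has expected error at most
\begin{equation}
\calR(\calA)+73\,\lambda_k(N+d+1)\sqrt{\frac{m_0+\log m}{m}}+\frac{(5d)^{2k}}{n}.
\label{eq:intro}
\end{equation}
Apart from $k$, the estimator has no tuning parameter, and the bound holds for all $\calA$, $N$ and $m_0$ at once. The dimension enters the middle term only through $\lambda_k$, and is otherwise paid for by the number of tasks. Section~\ref{sec:lower} shows that statistical query learners cannot improve the middle term by more than logarithmic factors, even with quasi-polynomial resources.

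\bigskip
Earlier multi-task methods learn a regularizer from a family that is chosen in advance. The trace norm learns a quadratic one \cite{AEP,BKF}. Multi-task sparse coding learns the dictionary of a Lasso, with guarantees for the global minimizer of a nonconvex problem \cite{MPR}. Soh and Chandrasekaran \cite{SC} learn linear images of the trace norm ball from fully observed vectors by a locally convergent algorithm; see also \cite{LOSC}. Closest to our construction is the work of Hazan and Ma \cite{HM}, who compete with an unknown dictionary by a sum of squares relaxation and lose a small power of the number of atoms. Sums of squares were applied to dictionary learning before that in \cite{BKS}. In contrast with these works, neither \eqref{eq:def} nor \eqref{eq:intro} refers to a particular kind of structure.

Our proof draws on the theory of extended formulations. Lee, Raghavendra and Steurer \cite{LRS} showed that sums of squares simulate general semidefinite relaxations of constraint satisfaction problems, and much stronger forms of this principle have appeared recently \cite{BI,KL}. In particular, \cite[Theorem~3.4]{BI} approximates a smoothed positive semidefinite function on the Boolean cube by a positive semidefinite polynomial of low degree. Lemma~\ref{lem:peel} below is a Gaussian statement of the same kind. We prove it in full, but claim no novelty for the principle.

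\subsection{Notation}

We write $\N_n=\{1,\dots,n\}$, $\Mb_{d,n}$ for the real $d\times n$ matrices and $\Sb^N_+$ for the positive semidefinite matrices of order $N$. The Euclidean and Frobenius norms are both denoted by $|\cdot|$, the $\ell_1$ norm by $|\cdot|_1$ and the Euclidean unit ball by $\Ball$. The letters $C,c$ stand for positive absolute constants. For a scalar or matrix valued function on $\R^d$ we put $\|f\|_p=(\E|f(g)|^p)^{1/p}$, and
\[
U_\theta f(x)=\E f\big(\theta x+\sqrt{1-\theta^2}\,g\big),\qquad 0\le\theta\le1 .
\]
This operator multiplies the Hermite component of degree $j$ by $\theta^j$. Nelson's inequality \cite{Nelson} gives $\|U_{1/\sqrt3}f\|_4\le\|f\|_2$. In particular, $\|q\|_4\le3^{k/2}\|q\|_2$ for polynomials $q$ of degree at most $k$. For a bounded set $T$ we define
\[
\wid(T)=\E\sup_{v\in T}\lb v,g\rb,\qquad \ell(T)=\Big(\E\sup_{v\in T}\lb v,g\rb^2\Big)^{1/2}.
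\]
If $T\subseteq s\Ball$, the Gaussian Poincar\'e inequality yields $\ell(T)^2\le2\wid(T)^2+2s^2$.

\section{Regularization versus Width}
\label{sec:width}

In this section we reduce the comparison with a learning method to a comparison with a fixed set of small width. We work in the following model.

\begin{assumption}
\label{ass}
A task is a probability measure $\mu$ on pairs $(x,y)\in\R^d\times\R$, under which $x$ is standard Gaussian and $\E e^{y^2/4}\le2$. The risk of a vector $w$ is $R_\mu(w)=\E|\lb w,x\rb-y|$.
\end{assumption}

The output may depend on the input in any way. The moment condition holds if $|y|\le1$, or if $y$ is centered Gaussian with variance at most one. It implies $R_\mu(0)=\E|y|\le1.7$. Since $R_\mu(w)\ge\sqrt{2/\pi}\,|w|-1.7$, we have
\begin{equation}
R_\mu(w)\ge R_\mu(0)\qquad\text{whenever } |w|>5.
\label{eq:five}
\end{equation}

\begin{definition}
A set has {\em size at most $N$} if it is the image, under an affine map, of the intersection of $\Sb_+^N$ with an affine subspace. A function with values in $\R\cup\{+\infty\}$ has size at most $N$ if it is lower semicontinuous and its epigraph has size at most $N$.
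\end{definition}

Such sets and functions are convex. Size does not increase under affine images or under intersection with an affine subspace, and it is subadditive under products and intersections. A Euclidean ball in $\R^d$ has size at most $d+1$.

Let $X\in\Mb_{m_0,d}$ and $y\in\R^{m_0}$ contain $m_0$ independent examples from a task. Consider the problem
\begin{equation}
\min\{\calE(Xw,y)+\gamma\,\omega(w):w\in\R^d\},
\label{eq:vec}
\end{equation}
where $\gamma>0$ and the {\em error function} $\calE$ takes values in $[0,+\infty]$ and satisfies $\calE(y,y)=0$. Interpolation is the case in which $\calE$ is infinite elsewhere.

\begin{theorem}
\label{thm:width}
Let $\omega$ have size at most $N$ and let $u\ge m_0$. There is a set $T$ of size at most $N+d+1$, depending only on $\omega$ and $u$, with $\ell(T)\le23\sqrt u$ and with the following property. For every task $\mu$, if $\wh$ is a solution of \eqref{eq:vec} of least Euclidean norm, then
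\[
\inf_{v\in T\cup\{0\}}R_\mu(v)\le\E R_\mu(\wh)+4e^{-u}.
\]
This remains true if $\calE$ and $\gamma$ depend on the data and on $\mu$.
\end{theorem}

The idea is that a wide sublevel set of $\omega$ already interpolates the data, so the method has no reason to leave it.

\begin{proof}
If $\omega$ is infinite on $5\Ball$, take $T=\{0\}$ and use \eqref{eq:five}. Otherwise, let
\[
T_{\rho,s}=\{v:\omega(v)\le\rho,\ |v|\le s\}.
\]
Let $\rho_0$ be the minimum of $\omega$ on $5\Ball$ and $s_0$ the least norm of a point of $T_{\rho_0,5}$. Consider the increasing chain of compact convex sets formed by $T_{\rho_0,s}$, $s_0\le s\le5$, followed by $T_{\rho,5}$, $\rho\ge\rho_0$.

Suppose that a member of the chain contains a vector $v$ with $Xv=y$, and that $|\wh|\le5$. We claim that it also contains $\wh$. Comparing objective values gives $\omega(\wh)\le\omega(v)$, which settles the second part of the chain. In the first part, the objective equals $\gamma\rho_0$ at $v$ and is at least $\gamma\rho_0$ at $\wh$. So $v$ is also a solution, and $|\wh|\le|v|$.

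On each part of the chain the width is a concave nondecreasing function of the parameter, and it is right continuous by compactness. Hence it is continuous. The first member is a single point and has width zero. If the width never reaches $15\sqrt u$, let $T$ be the union of the chain. It is the intersection of $5\Ball$ with the domain of $\omega$, so it contains $\wh$ whenever $|\wh|\le5$.

Otherwise, let $T$ be a member of width $15\sqrt u$. Gordon's min-max inequality \cite{Gordon85} gives, for $T\subseteq5\Ball$,
\[
\E\min_{|a|=1}\max_{v\in T}\lb a,Xv\rb\ge\wid(T)-5\sqrt{m_0}.
\]
The min-max is a $5$-Lipschitz function of $X$. With probability at least $1-e^{-u}$ it is therefore at least $(10-5\sqrt2)\sqrt u\ge\sqrt{8u}$, and then the compact convex set $X(T)$ contains $\sqrt{8u}\,\Ball$. By Markov's inequality, $|y|^2>8u$ has probability at most $2^{m_0}e^{-2u}\le e^{-u}$. Outside these two events, $T$ contains an interpolant.

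In both cases, with probability at least $1-2e^{-u}$, either $\wh\in T$ or $|\wh|>5$. The risk bound follows from \eqref{eq:five} and $R_\mu(0)\le2$. Finally, $T$ is the intersection of a set of size at most $N$ with a ball, and $\ell(T)^2\le450u+50\le23^2u$.
\end{proof}

We now turn to methods that couple several tasks. Following \cite{Baxter}, we suppose that tasks are drawn independently from a distribution, called the {\em environment}.

\begin{definition}
\label{def:method}
A {\em semidefinite method} $\calA$ receives $m_0$ examples from each of $n_0$ tasks and returns the solution $\Wh$ of
\[
\min\Big\{\sum_{t\in\N_{n_0}}\calE(X_tw_t,y_t)+\omega(W):W\in\Mb_{d,n_0}\Big\}.
\]
We require that the solution exists and is unique almost surely, except that for $n_0=1$ ties may be broken by least norm. The method has size at most $N_1+n_0N_2$ if $\omega$ has size at most $N_1$ and every $\calE(\cdot,y)$ has size at most $N_2$. Its risk is $\calR(\calA)=\frac1{n_0}\sum_t\E R_{\mu_t}(\wh_t)$.
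\end{definition}

No symmetry is required of $\omega$, and it may be designed with full knowledge of the environment.

\begin{corollary}
\label{cor:width}
For every environment, every semidefinite method $\calA$ of size at most $N$ and every $u\ge m_0$, there is a set $T$ of size at most $N+d+1$ such that $\ell(T)\le23\sqrt u$ and
\[
\E_\mu\inf_{v\in T\cup\{0\}}R_\mu(v)\le\calR(\calA)+4e^{-u}.
\]
\end{corollary}

\begin{proof}
For $n_0=1$, average Theorem~\ref{thm:width} over $\mu$. For $n_0>1$, Fubini's theorem allows us to fix an index $t$ and the data of all other tasks so that the solution is still almost surely unique and the conditional expected risk on task $t$ is at most $\calR(\calA)$. Put
\[
F(W)=\omega(W)+\sum_{s\ne t}\calE(X_sw_s,y_s),\qquad \omega_t(w)=\inf\{F(W):w_t=w\}.
\]
By uniqueness, $F$ has no nonzero direction of recession whose $t$-th column vanishes. Consequently $\omega_t$ is proper and lower semicontinuous, and the infimum is attained when finite \cite[Theorem~9.2]{Rock}. Thus the epigraph of $\omega_t$ is a projection of that of $F$, and has size at most $N$. The vector $\wh_t$ is the unique solution of \eqref{eq:vec} with regularizer $\omega_t$ and $\gamma=1$. Task $t$ and its examples are independent of the data we fixed, so the case $n_0=1$ applies.
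\end{proof}

\section{A Hierarchy of Admissible Regularizers}
\label{sec:hier}

We now study the functions \eqref{eq:def}. At first, the columns of $W$ and the vector $g$ belong to a finite-dimensional Euclidean space.

\begin{proposition}
\label{prop:adm}
For every $k\in\N$, the function $\Omega_k$ is a norm, and $\Omega_k(JW)\le\Omega_k(W)$ for every linear contraction $J$ between Euclidean spaces. Moreover, $\sqrt n\,\Omega_1$ is the trace norm.
\end{proposition}

\begin{proof}
The choice $P(x)=|x|^2/2$, $c_t=|w_t|^2/2$ is feasible. The constraints define a convex cone in $(W,P,c)$, so $\Omega_k$ is sublinear. Since $P$ is even, they are unchanged when $w_t$ is replaced by $-w_t$. Thus $\Omega_k(-W)=\Omega_k(W)$ and $P+c_t\ge|\lb w_t,\cdot\rb|$, which shows that $\Omega_k$ is a norm.

Given a feasible pair $(P,c)$ for $W$, let $\zeta$ be centered Gaussian with covariance $I-J\trans J$ and put $P'(x)=\E P(J\trans x+\zeta)$. This polynomial is even and has the same Gaussian mean as $P$. The polynomial $P'+c_t-\lb Jw_t,\cdot\rb$ is an average of sums of squares of degree at most $2k$, and these form a closed convex cone. So $(P',c)$ is feasible for $JW$.

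For $k=1$ we may take $P(x)=\frac12\lb x,Dx\rb$ with $D\succ0$, and then the least feasible $c_t$ is $\frac12\lb w_t,D^{-1}w_t\rb$. The infimum over $D$ is $\tr(WW\trans/n)^{1/2}$, as in \cite{AEP}.
\end{proof}

It follows that $\Omega_k(W)$ does not depend on the ambient space, so it is defined for columns in any Hilbert space. If $W\trans W\preceq Z\trans Z$, then $W=JZ$ for a contraction $J$. Hence $\Omega_k$ is a matrix nondecreasing function of $W\trans W$. Consider the problem
\begin{equation}
\min_W\Big\{\frac1{nm}\sum_{t\in\N_n}\sum_{i\in\N_m}\phi(\lb w_t,x_{ti}\rb,y_{ti})+\psi(\Omega_k(W))\Big\},
\label{eq:ours}
\end{equation}
where $\phi\ge0$ is convex and $1$-Lipschitz in its first argument and $\psi$ is an increasing convex quadratic on $[0,\infty)$. Taking $J$ to be the projection onto the span of the inputs shows that there is a solution of the form \eqref{eq:rep}. Coordinates on this span are obtained from the Gram matrix. If the span has dimension $d'$, the constraints in \eqref{eq:def} are $n$ linear matrix inequalities of order $\binom{d'+k}{k}$.

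In the next theorem the tasks $\mu_1,\dots,\mu_n$ are fixed, each supplies $m$ independent examples, and $R(W)=\frac1n\sum_t\E_{\mu_t}\phi(\lb w_t,x\rb,y)$. We only assume about the outputs that $R(0)<\infty$.

\begin{theorem}
\label{thm:oracle}
Let $\Wh$ solve \eqref{eq:ours} and let $W$ be any fixed matrix.
\begin{enumerate}
\item[\rm(a)] If the inputs are standard Gaussian in $\R^d$ and $\psi(a)=2a/\sqrt m+a^2/m$, then
\[
\E R(\Wh)\le R(W)+\psi(\Omega_k(W))+\frac{(5d)^{2k}}n .
\]
\item[\rm(b)] If the inputs are bounded vectors in a separable Hilbert space, $\psi(a)=\gamma a^2$ and $n\ge(5m)^{2k}$, then
\[
\E R(\Wh)\le R(W)+\gamma\,\Omega_k(W)^2+\frac{2\pi\Lambda}{\gamma m}.
\]
Here $\Lambda=\E\max_t\|\hat\Gamma_t\|_{\rm op}$ and $\hat\Gamma_t=\frac1m\sum_ix_{ti}\otimes x_{ti}$.
\end{enumerate}
\end{theorem}

The proof rests on a bound for the dual norm. It uses the fact that one polynomial $P$ serves all the tasks.

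\begin{lemma}
\label{lem:dual}
Let $g_1,\dots,g_n$ be independent centered Gaussian vectors in a Euclidean space, with covariances $\Gamma_t\preceq I$ and $\tr\Gamma_t\le\nu$, where $\nu\ge1$. Put
\[
Z=\sup\Big\{\frac1n\sum_t\lb w_t,g_t\rb:\Omega_k(W)\le1\Big\}.
\]
Then $\E(Z-1)_+^2\le(5\nu)^{2k}/n$.
\end{lemma}

\begin{proof}
Let $(P,c)$ be feasible for $W$ and let $Q=P+\frac1n\sum_tc_t$, so that the objective in \eqref{eq:def} is $\E Q(g)$. Both polynomials $P+c_t\pm\lb w_t,\cdot\rb$ are sums of squares. Hence $Q=\sum_iq_i^2$ with $\deg q_i\le k$, and
\[
\|Q\|_2\le\sum_i\|q_i\|_4^2\le3^k\,\E Q(g).
\]
Let $\zeta_t$ be independent centered Gaussian vectors with covariances $I-\Gamma_t$. Let $H$ be the vector of an orthonormal basis of the polynomials of degree at most $2k$ with Gaussian mean zero. The vectors $\xi_t=\E[H(g_t+\zeta_t)\mid g_t]$ are independent and centered. Evaluating the constraints at $g_t+\zeta_t$ and expanding $Q$ in this basis, we get
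\[
\frac1n\sum_t\lb w_t,g_t\rb\le\frac1n\sum_t\E[Q(g_t+\zeta_t)\mid g_t]\le\E Q(g)+\|Q\|_2\Big|\frac1n\sum_t\xi_t\Big| .
\]
Therefore $Z\le1+3^k|\frac1n\sum_t\xi_t|$. The number $\E|\xi_t|^2$ does not depend on the basis. Computing it with Hermite polynomials in an eigenbasis of $\Gamma_t$, whose eigenvalues we call $\beta_i$, gives
\[
\E|\xi_t|^2=\sum_{1\le|\alpha|_1\le2k}\ \prod_i\beta_i^{\alpha_i}\le\sum_{j=1}^{2k}\nu^j\le2k\nu^{2k}.
\]
The result follows because $2k\,9^k\le25^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Let $\hat R$ be the empirical risk and $\Psi=\psi\circ\Omega_k$. By the optimality of $\Wh$,
\[
\E R(\Wh)\le R(W)+\Psi(W)+\E\sup_V\{R(V)-\hat R(V)-\Psi(V)\}.
\]
Introduce independent signs $\epsilon_{ti}$. We apply symmetrization and then the contraction principle, which allows an arbitrary offset inside the supremum \cite{MZ}. The last term is thus at most
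\[
\E\sup_V\Big\{\frac2{nm}\sum_{t,i}\epsilon_{ti}\lb v_t,x_{ti}\rb-\Psi(V)\Big\}=\E\sup_{a\ge0}\Big\{\frac{2aZ}{\sqrt m}-\psi(a)\Big\},
\]
where $Z$ is formed from the vectors $g_t=m^{-1/2}\sum_i\epsilon_{ti}x_{ti}$.

In case (a) these vectors are standard Gaussian and the supremum is $(Z-1)_+^2$. Lemma~\ref{lem:dual} applies with $\nu=d$.

In case (b) the supremum is $Z^2/(\gamma m)$. By Jensen's inequality, replacing the signs with standard Gaussian variables costs a factor of at most $\pi/2$ in $\E Z^2$. Now condition on the inputs and restrict to their span, using Proposition~\ref{prop:adm}. Then $g_t$ has covariance $\hat\Gamma_t$, of rank at most $m$. After rescaling, Lemma~\ref{lem:dual} with $\nu=m$ bounds the conditional mean of $Z^2$ by $4\max_t\|\hat\Gamma_t\|_{\rm op}$.
\end{proof}

\section{Universality of the Hierarchy}

It remains to connect the sets produced in Section~\ref{sec:width} with the norms of Section~\ref{sec:hier}.

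\subsection{Exploiting Semidefinite Structure}
\label{sec:structure}

\begin{theorem}
\label{thm:structure}
For $k,N\ge2$ there are numbers $\lambda_k(N)\ge1$ with the following property. If $T$ is a bounded set of size at most $N$ and $w_t=a_tv_t$, where $v_t\in T$ and $a_t\ge0$ for $t\in\N_n$, then
\[
\Omega_k(W)\le\lambda_k(N)\,\ell(T)\Big(\frac1n\sum_{t\in\N_n}a_t^2\Big)^{1/2}.
\]
They satisfy
\begin{enumerate}
\item[\rm(a)] $\lambda_k(N)\le CN^{6/k}\sqrt{\log N}$;
\item[\rm(b)] $\lambda_k(N)\le1+\delta$ whenever $0<\delta\le1$ and $k\ge C\delta^{-2}\log^3(N/\delta)$.
\end{enumerate}
\end{theorem}

Duality certifies the inequality $\lb v_t,x\rb\le\sup_{v\in T}|\lb v,x\rb|$ by a positive semidefinite matrix which depends on $x$ but not on $t$. We shall replace this matrix by a polynomial. Let $\Sigma_j$ be the convex cone of finite sums of functions $V\trans V$, where $V$ is an $r\times r$ matrix of polynomials of degree at most $j$. Let $\dist(F)$ denote the distance from $F$ to $\Sigma_j$ in the norm $\|\cdot\|_2$.

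\begin{lemma}
\label{lem:peel}
Let $0<\kappa<1$ and $\eta\le1/r$. Suppose that for every Borel function $f$ with $|f|\le1$ there is a polynomial $q$ of degree at most $j$ with $\|U_\kappa f-q\|_4\le\eta$. Let $L\in\N$ and define $\theta\in(0,1)$ by $\theta^{-2}=1+L(\kappa^{-2}-1)$. Then every Borel function $F:\R^d\to\Sb^r_+$ with $F\preceq I$ satisfies
\[
\dist(U_\theta F)\le4r\eta+\sqrt r\,4^{-L}.
\]
\end{lemma}

\begin{proof}
Let $\tau^2=(1-\theta^2)/L$ and $Gf(x)=\E f(x+\tau g)$, so that $U_\theta F(x)=(G^LF)(\theta x)$. Starting from $F_0=F$, define
\[
V_i=GF_{i-1},\qquad F_i=4(V_i-V_i^2),\qquad i\in\N_L .
\]
The map $s\mapsto4s(1-s)$ preserves $[0,1]$, so all these matrices lie between $0$ and $I$. Iterating the identity $GF_{i-1}=V_i^2+F_i/4$ gives
\begin{equation}
G^LF=\sum_{i=1}^L4^{1-i}\,G^{L-i}(V_i^2)+4^{-L}F_L .
\label{eq:peel}
\end{equation}

Fix $i$ and $z\in\R^d$, and put $V(x)=V_i(z+\theta x)$. With $\sigma^2=\theta^2+\tau^2$ we have $\theta/\sigma=\kappa$. Therefore $V$ is the image under $U_\kappa$ of the function $x\mapsto F_{i-1}(z+\sigma x)$, whose entries are bounded by one. Approximating each entry, we find a matrix $V+\Delta$ of polynomials of degree at most $j$ with $\|\Delta\|_4\le r\eta$. Since $0\preceq V\preceq I$,
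\[
\dist(V^2)\le\|(V+\Delta)\trans(V+\Delta)-V^2\|_2\le2\|\Delta\|_2+\|\Delta\|_4^2\le3r\eta .
\]
The function $x\mapsto G^{L-i}(V_i^2)(\theta x)$ is an average over $z$ of such functions $V^2$. As $\dist$ is continuous and sublinear, it satisfies the same bound. The weights in \eqref{eq:peel} sum to at most $4/3$ and $|F_L|\le\sqrt r$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
By homogeneity we may assume that $\ell(T)=1$ and $\frac1n\sum_ta_t^2=1$. Let $h(x)=\sup_{v\in T}|\lb v,x\rb|$. Lemma~\ref{lem:factor} in the appendix provides $r\le N+1$, matrices $A_t\in\Sb^r_+$ and a Borel map $B:\R^d\to\Sb^r_+$ such that
\begin{equation}
h(x)-\lb v_t,x\rb=\tr(A_tB(x)),\qquad\tr A_t\le r,\qquad\tr B(x)\le2h(x).
\label{eq:factor}
\end{equation}
Fix $\delta\in(0,1]$ and set
\[
j=\lfloor k/2\rfloor,\qquad M=(8r/\delta)^3,\qquad L=\lceil\log M\rceil,\qquad K=18r/\delta .
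\]
Suppose that $\kappa$ satisfies the hypothesis of Lemma~\ref{lem:peel} with $\eta=1/M$, and let $\theta$ be as in that lemma. We shall choose $\kappa$ at the end.

First we approximate $B$. By Jensen's inequality $h\le\sqrt3\,U_{1/\sqrt3}h$, so $\|h\|_4\le\sqrt3$. Let $B'$ equal $B$ where $h\le K$ and zero elsewhere. Then $B'\preceq2KI$ and $\|B-B'\|_2\le2\|h\|_4^2/K\le6/K$. Applying Lemma~\ref{lem:peel} to $B'/(2K)$ yields
\[
\dist(U_\theta B)\le\frac6K+\frac{10Kr}{M}<\frac\delta r .
\]
Choose $S\in\Sigma_j$ with $\|U_\theta B-S\|_2\le\delta/r$.

Next we obtain an exact polynomial identity. Let $\Pi$ be the orthogonal projection onto the polynomials of degree at most $2j$, and put
\[
p=\Pi U_\theta h,\qquad D=\Pi(U_\theta B-S)=\Pi U_\theta B-S.
\]
Then $p$ is even, $\|p\|_2\le1$ and $\|D\|_2\le\delta/r$. Since $j\ge1$, applying $\Pi U_\theta$ to \eqref{eq:factor} gives
\[
p-\theta\lb v_t,\cdot\rb=\tr(A_tS)+\tr(A_tD).
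\]
With $b=r^2/\delta$, it follows that
\begin{multline*}
\frac{p^2}2+\frac b2|D|^2+\frac{a_t^2}2\Big(1+\frac{|A_t|^2}b\Big)-\theta\lb w_t,\cdot\rb\\
=\frac12(p-a_t)^2+\frac1{2b}|bD+a_tA_t|^2+a_t\tr(A_tS).
\end{multline*}
The right side is a sum of squares, because $\tr(A_tV\trans V)=|VA_t^{1/2}|^2$. Hence the even polynomial and the constants
\[
P(x)=\frac{p(x)^2+b|D(x)|^2+b|D(-x)|^2}{2\theta},\qquad c_t=\frac{a_t^2}{2\theta}\Big(1+\frac{|A_t|^2}b\Big)
\]
are feasible in \eqref{eq:def}, the degree of $P$ being at most $4j\le2k$. Using $|A_t|\le r$, we conclude that
\[
\Omega_k(W)\le(1+2\delta)/\theta .
\]

Finally we choose $\kappa$ by means of Lemma~\ref{lem:approx} in the appendix. For (a), take $\delta=1$ and $\kappa=M^{-1/(j+1)}/\sqrt3$. Then $\theta^{-1}\le\sqrt L/\kappa\le\sqrt{3L}\,(8r)^{6/k}$. For (b), take $\kappa^{-2}=1+\delta/L$, so that $\theta^{-2}=1+\delta$ and $\delta/(4L)\le\log(1/\kappa)<1$. The approximation error is at most $e^{-L}\le1/M$ as soon as $k\ge80L^3/\delta^2$. In that case $\Omega_k(W)\le1+4\delta$, and we replace $\delta$ by $\delta/4$.
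\end{proof}

\begin{remark}
The exponent in {\rm(a)} has the right order. Let $d\ge2k$ be a power of two, and let the columns of $W$ be a standard $2k$-wise independent family of $N=d^{2k}$ sign vectors. Their convex hull $T$ has size at most $N$ and $\ell(T)\le C\sqrt{d\log N}$. For uniform $t$, the vector $(|g_i|w_{ti})_{i\in\N_d}$ has Gaussian moments up to order $2k$. Evaluating the $t$-th constraint of \eqref{eq:def} at this vector and averaging gives $\Omega_k(W)\ge\sqrt{2/\pi}\,d$. Hence $\lambda_k(N)\ge cN^{1/(4k)}/\sqrt{\log N}$ for these $N$.
\end{remark}

\subsection{Comparison with All Semidefinite Methods}

We can now prove the main result. The estimator is any solution $\Wh$ of
\begin{equation}
\min_{W\in\Mb_{d,n}}\Big\{\frac1{nm}\sum_{t\in\N_n}\sum_{i\in\N_m}|\lb w_t,x_{ti}\rb-y_{ti}|+\Big(1+\frac{\Omega_k(W)}{\sqrt m}\Big)^2\Big\}.
\label{eq:final}
\end{equation}
This is a semidefinite program, and it has a solution of the form \eqref{eq:rep}.

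\begin{theorem}
\label{thm:main}
Let $k\ge2$, and let $\mu_1,\dots,\mu_n$ be drawn independently from an environment of tasks satisfying Assumption~\ref{ass}. For every semidefinite method $\calA$ of size at most $N$ that uses $m_0$ examples per task,
\[
\frac1n\sum_{t\in\N_n}\E R_{\mu_t}(\wh_t)\le\calR(\calA)+73\,\lambda_k(N+d+1)\sqrt{\frac{m_0+\log m}m}+\frac{(5d)^{2k}}n .
\]
\end{theorem}

\begin{proof}
Up to an additive constant, \eqref{eq:final} is the problem of Theorem~\ref{thm:oracle}(a). Put $u=m_0+\log m$, $\lambda=\lambda_k(N+d+1)$ and $\beta=23\lambda\sqrt{u/m}$. If $\beta>1$, that theorem with $W=0$ proves the claim, since $R(0)\le2$.

Suppose that $\beta\le1$, and let $T$ be the set given by Corollary~\ref{cor:width}. By Theorem~\ref{thm:structure}, with $a_t\in\{0,1\}$, every matrix $W$ with columns in $T\cup\{0\}$ satisfies $\Omega_k(W)\le\beta\sqrt m$. Its penalty in Theorem~\ref{thm:oracle}(a) is at most $2\beta+\beta^2\le3\beta$. We apply that theorem conditionally on the tasks, take the infimum over such $W$, and average over the tasks. The expected risk of $\Wh$ is then at most
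\[
\E_\mu\inf_{v\in T\cup\{0\}}R_\mu(v)+3\beta+\frac{(5d)^{2k}}n\le\calR(\calA)+\frac4m+3\beta+\frac{(5d)^{2k}}n .
\]
To finish, note that $4/m\le4\lambda\sqrt{u/m}$.
\end{proof}

Suppose that $N$ is polynomial in $d$, and take $n=m(5d)^{2k}$. For any $\alpha>0$, a fixed $k$ gives $\lambda_k=O(d^\alpha)$, with polynomially many tasks and a program of polynomial size. A choice $k=O(\log^3d)$ gives $\lambda_k\le2$, with $m\exp(O(\log^4d))$ tasks. In the second case, $O(\varepsilon^{-2}(m_0+\log(1/\varepsilon)))$ examples per task suffice to come within $\varepsilon$ of $\calA$. Many tasks are indeed necessary for any method obeying \eqref{eq:rep}, since the span of all inputs is far from a given unit vector unless $nm$ is of order $d$.

The theorem also covers centered Gaussian inputs with any known common covariance, because whitening does not change the size of a method.

\subsection{Optimality of the Rate}
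\label{sec:lower}

One might hope to replace $\sqrt{m_0/m}$ by a faster rate. We show that this is impossible in a standard model of computation. A {\em statistical query learner} is a deterministic procedure that adaptively submits $Q$ functions of the task, with values in $[-1,1]$, and receives their means in the environment up to an error $\tau$. It then outputs an arbitrary rule that maps $m$ examples of a new task to a vector. The numbers $Q$ and $\tau^{-2}$ play the roles of running time and number of tasks.

\begin{theorem}
\label{thm:lower}
Let $1\le q\le s$ and $m\ge s\log(2s)$ be integers, $d=s+100m$ and $m_0=\lceil Cq^2s\log d\rceil$. Consider a statistical query learner with $\tau\le1/100$ and $(Q+1)\tau^{-2}\le\frac12\binom sq$. There are an environment, valid answers to the queries, and a semidefinite method $\calA$ of size $O(qd+m_0)$ using $m_0$ examples, such that the expected risk of the learner is at least
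\[
\calR(\calA)+\frac1{40}\sqrt{\frac sm}\ \ge\ \calR(\calA)+\frac c{q\sqrt{\log d}}\sqrt{\frac{m_0}m}.
\]
\end{theorem}

When $s$ is a power of $d$, a polylogarithmic $q$ defeats any given quasi-polynomial budget. The proof adapts the familiar hardness of parities for statistical queries \cite{Kearns}.

\begin{proof}
Let $p=100m$, $\varepsilon=\sqrt{s/p}$ and $\sigma=\varepsilon/100$. To each $(b,z)\in\{\pm1\}^s\times\{\pm1\}^p$ we associate the task
\[
y=\lb w(b,z),x\rb+\sigma\xi,\qquad w(b,z)=\frac12\Big(\frac b{\sqrt s},\frac{\varepsilon z}{\sqrt p}\Big),
\]
where $\xi$ is an independent standard Gaussian variable. In the {\em null} environment $(b,z)$ is uniform. A {\em secret} consists of $q$-element sets $S_1,\dots,S_p\subseteq\N_s$ and signs $e_1,\dots,e_p$. In its environment, $b$ is uniform and $z_j=e_j\prod_{i\in S_j}b_i$. Draw the secret uniformly at random. By the Chernoff bound, with probability at least $1-se^{-pq/(3s)}>1/2$ it is {\em balanced}, meaning that every index lies in at most $2pq/s$ of the sets.

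We first construct $\calA$ for a balanced secret. Let $K$ consist of the points $(b',z')\in[-1,1]^d$ such that, for each $j$, the vector $(b'_{S_j},z'_j)$ lies in the convex hull of the sign vectors satisfying the $j$-th parity equation. Each such hull is an affine image of the unit flows in a layered graph with at most $4q$ edges, whose nodes record the partial product. So $K$ has size $O(qd)$. Let $\calA$ be least squares over $w(K)$, with $n_0=1$.

For a task $(b,z)$ of this environment and $(b',z')\in K$ we have
\[
|z'_j-z_j|\le\sum_{i\in S_j}|b'_i-b_i|,
\]
since both sides are affine on the cube and the inequality holds at the vertices of the hull. Summing over $j$ and using balance, we find that the two blocks of $\Delta=w(b',z')-w(b,z)$ satisfy $|\Delta_2|_1\le2q|\Delta_1|_1$. Hence $|\Delta|_1\le3q\sqrt s\,|\Delta|$. The unit vectors with this property have width at most $3q\sqrt{2s\log(2d)}$. By Gordon's escape theorem \cite{Gordon88}, for large enough $C$, all such $\Delta$ satisfy $|X\Delta|\ge\frac12\sqrt{m_0}\,|\Delta|$ with probability at least $1-e^{-m_0/32}$. For the least squares error $\Delta$, the norm $|X\Delta|$ is at most that of the noise vector, because projection onto a convex set is nonexpansive. Therefore $\E|\Delta|\le2\sigma+2e^{-m_0/32}\le3\sigma$, and $\calR(\calA)\le4\sigma=0.04\,\varepsilon$.

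Now answer every query with its null mean. Let $\wh$ be the output of the resulting rule, write its second block as $\varepsilon\hat z/(2\sqrt p)$, and define
\[
f_0(b,z)=\E\big[\min\{1,|\hat z-z|/\sqrt p\}\ \big|\ b,z\big].
\]
Let $a$ be a unit vector of which $\hat z$ is a multiple. The minimum above is at least $1-\lb a,z\rb^2/p$. Under the null, the mutual information between $z$ and the examples, given $b$, is at most $\frac m2\log(1+\varepsilon^2/(4\sigma^2))\le4m$, by the capacity of the Gaussian channel. Also, $\E\exp(\lb a',z\rb^2/4)\le\sqrt2$ for each fixed unit vector $a'$. The variational formula for relative entropy then gives $\E\lb a,z\rb^2\le16m+2\log2\le18m$. So the null mean of $f_0$ is at least $0.82$.

For any $f(b,z)$ bounded by one, with Fourier coefficients $\hat f(I,J)$, the mean in the secret environment minus the null mean equals
\[
\sum_{J\ne\emptyset}\hat f(S_J,J)\prod_{j\in J}e_j,
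\]
where $S_J$ is the symmetric difference of the sets $S_j$, $j\in J$. Each value of $S_J$ has probability at most $\binom sq^{-1}$. By Parseval's identity, the mean square of this sum is therefore at most $\binom sq^{-1}$. Apply Chebyshev's inequality to $f_0$ and to the $Q$ queries. With probability at least $1/2$, all their means change by at most $\tau$, so this happens for some balanced secret. For that secret our answers are valid, and the expected risk of the learner is at least
\[
\sqrt{2/\pi}\ \E|\wh-w(b,z)|\ge\sqrt{2/\pi}\cdot0.81\,\varepsilon/2\ge0.3\,\varepsilon .
\]
The difference of the two risks is at least $\varepsilon/4=\frac1{40}\sqrt{s/m}$.
\end{proof}

\subsection{Examples}

Theorem~\ref{thm:main} covers the Lasso, total variation on any graph, order constraints and the group Lasso, which was noted in \cite{AMP} to be inadmissible. It also covers their sums and their images under unknown linear maps. When the structure of the tasks can be described directly, Theorems~\ref{thm:oracle} and \ref{thm:structure} give explicit bounds.

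Suppose that the task vectors have norm at most one and lie in a union of $K$ unknown subspaces of dimension $s$. This situation is treated in \cite{AMP} by a nonconvex minimum over partitions of the tasks. The convex hull of the unit balls of the subspaces has size at most $N=K(s+1)$, and so
\[
\Omega_k(W)\le C\lambda_k(N)\sqrt{s+\log K}.
\]
By contrast, $\Omega_1(W)$ can equal $\sqrt{Ks}$. The square of the norm governs the number of examples per task in Theorem~\ref{thm:oracle}.

Next, suppose that the task vectors are images, under one unknown contraction, of $p\times p$ matrices of rank $s$ and Frobenius norm one. This is the structure studied in \cite{SC}. The trace norm ball has size at most $2p$, which gives $\Omega_k(W)\le C\lambda_k(2p)\sqrt{sp}$, whereas $\Omega_1(W)$ can equal $p$.

Finally, these bounds do not need Gaussian inputs or finite dimension. In the setting of Theorem~\ref{thm:oracle}(b), for any bounded set $T$ of size at most $N$, a suitable $\gamma$ gives
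\[
\E R(\Wh)\le\inf_{w_1,\dots,w_n\in T}R(W)+2\lambda_k(N)\,\ell(T)\sqrt{2\pi\Lambda/m}.
\]
For the absolutely convex hull of $K$ unit atoms, $\ell(T)\le C\sqrt{\log(2K)}$. Up to $\lambda_k$ and a constant, this is the term that survives for many tasks in the bound of \cite{MPR}, with a maximum over the tasks in place of an average.

\section{Conclusion}

For one task, insisting on a representer theorem can cost a factor of nearly the dimension in sample size. For many tasks, one convex admissible regularizer approaches the risk of every small semidefinite method, without being told which method or which coordinates are appropriate. What remains is a term of order $\sqrt{m_0/m}$, up to logarithms, which statistical query learners cannot avoid either.

The result has two limitations. The comparison of actual risks assumes Gaussian inputs, and for general inputs we have only compared with sets of small width. Also, the number of tasks and the size of the program grow like $d^{O(k)}$, so only the first few levels could be used in practice. It would be interesting to remove the first limitation, to find the least $k$ for which $\lambda_k(N)$ is bounded, and to design fast algorithms for $\Omega_2$.

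\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{lemma}{0}

Two auxiliary facts were used in the proof of Theorem~\ref{thm:structure}. The first is the factorization theorem of \cite{GPT}, with a rescaling in the spirit of \cite{BDP}.

\begin{lemma}
\label{lem:factor}
Let $T\subset\R^d$ be a bounded set of size at most $N$, let $v_1,\dots,v_n\in T$, and put $h(x)=\sup_{v\in T}|\lb v,x\rb|$. Then \eqref{eq:factor} holds for some $r\le N+1$, some matrices $A_t\in\Sb^r_+$ and some Borel map $B:\R^d\to\Sb^r_+$.
\end{lemma}

\begin{proof}
Write $T=\pi({\cal L}\cap\Sb_+^{N'})$, with $\pi$ and $\cal L$ affine and $N'\le N$. Passing to the smallest face of the cone that contains the intersection, we may assume that $\cal L$ contains a positive definite matrix $Y_0$. Let $Y_t\in{\cal L}\cap\Sb_+^{N'}$ be a preimage of $v_t$. After a congruence, we may assume that the identity maximizes the determinant on the convex hull of $Y_0,\dots,Y_n$. Differentiating the determinant toward $Y_t$ gives $\tr Y_t\le N'$.

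Let $h_0(x)=\sup_{v\in T}\lb v,x\rb$. By semidefinite duality under Slater's condition, for each $x$ there is $B_0(x)\succeq0$ such that
\[
h_0(x)-\lb\pi(Y),x\rb=\tr(YB_0(x))\qquad\text{for all }Y\in{\cal L}.
\]
Choose the one of least Frobenius norm. It is a Borel function of $x$, being a pointwise limit of the continuous solutions of quadratically penalized problems. Now put $r=N'+1$, $A_t=Y_t\oplus1$ and $B=B_0\oplus(h-h_0)$. Taking $Y=I$ shows that $\tr B(x)=h(x)-\lb\pi(I),x\rb\le2h(x)$.
\end{proof}

The second concerns polynomial approximation in $L_4$. Part (b) is a dual form of an estimate for functions of high Hermite degree that goes back to Meyer \cite{Meyer}.

\begin{lemma}
\label{lem:approx}
Let $|f|\le1$, and let $\eta$ be the $L_4$ distance from $U_\kappa f$ to the polynomials of degree at most $j$.
\begin{enumerate}
\item[\rm(a)] If $\kappa\le1/\sqrt3$, then $\eta\le(\sqrt3\,\kappa)^{j+1}$.
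\item[\rm(b)] If $\kappa=e^{-s}$ with $0<s<1$, then $\eta\le\exp(-0.4\,(j+1)s^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_>$ be the part of $f$ of Hermite degree greater than $j$. For complex $\kappa$ with $|\kappa|\le1/\sqrt3$, define $U_\kappa$ by its action on Hermite components. Nelson's inequality gives
\begin{equation}
\|U_\kappa f_>\|_4\le\|U_{\sqrt3\kappa}f_>\|_2\le(\sqrt3\,|\kappa|)^{j+1},
\tag{A.1}\label{eq:tail}
\end{equation}
which proves (a).

For (b), use the Hahn--Banach theorem to choose $\varphi$ with $\|\varphi\|_{4/3}\le1$, orthogonal to the polynomials of degree at most $j$, such that $\eta=\E[\varphi\,U_{e^{-s}}f]$. By Stein's theorem on symmetric diffusion semigroups \cite[Chapter~III]{Stein}, the map $\zeta\mapsto U_{e^{-\zeta}}$ is holomorphic and contractive on $L_4$ in the sector $|\arg\zeta|<\pi/4$. Put $a=0.4(j+1)$ and consider the bounded holomorphic function
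\[
\Phi(\zeta)=e^{a\zeta^2}\,\E[\varphi\,U_{e^{-\zeta}}f]
\]
on the triangle $|\arg\zeta|<\pi/4$, ${\rm Re}\,\zeta<1$. On the two slanted sides ${\rm Re}\,\zeta^2=0$, so the upper limit of $|\Phi|$ there is at most one. On the third side, \eqref{eq:tail} gives $|\Phi|\le e^a(\sqrt3/e)^{j+1}\le1$. The maximum principle yields $|\Phi(s)|\le1$, that is, $\eta\le e^{-as^2}$.
\end{proof}

\end{document}
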